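\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathbf d}
\newcommand{\es}{\mathbf e_s}
\newcommand{\Ot}{\widetilde O}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Spread}{\textnormal{\textsc{Spread}}}
\newcommand{\stitle}[1]{\vspace{1ex}\noindent{\bf #1}}

\begin{document}

\title{A short proof of nearly optimal Personalized PageRank computation}
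\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the local computation of Personalized PageRank (PPR) on an
undirected, unweighted graph, under the $\eps$-error guarantee of Andersen,
Chung, and Lang. Li, Xu, Yang, and Zhou recently proved that, with idealized
SDDM solves, $O(\eps^{-1-o(1)})$ work suffices for every teleportation
parameter $\alpha$. This nearly matches the lower bound $\Omega(\eps^{-1})$.
We give a short proof of their theorem, with the same subpolynomial factor.
Our algorithm is a single loop that alternates a recursive call on the excess
residual with an SDDM solve, and it uses no push operations. Its analysis
rests on one inequality, obtained by summing over a cut. The argument also
applies when the solves are only approximate.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Start a random walk at a seed vertex $s$, and stop it with probability
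$\alpha\in(0,1)$ before each step. The distribution $\pi_s$ of its final
position is the Personalized PageRank (PPR) vector of $s$. Approximating
$\pi_s$ while reading only a small part of the graph is the main step of
PageRank-based local clustering~\cite{ACL06,ACL07}. In that application
$\alpha$ is small, so the dependence on $\alpha$ matters.

The Push algorithm of Andersen, Chung, and Lang (ACL)~\cite{ACL06,ACL07}
reaches accuracy $\eps$ in $O((\alpha\eps)^{-1})$ time. Fountoulakis et
al.~\cite{FRSCM19} recast the task as an $\ell_1$-regularized quadratic
program, and Fountoulakis and Yang~\cite{FY22} asked whether $1/\alpha$ can be
replaced by $1/\sqrt\alpha$. Mart\'inez-Rubio, Wirth, and
Pokutta~\cite{MWP23}, and then Wei and Yang~\cite{WY26}, reduced the
dependence on $\alpha$ at the price of a higher power of $1/\eps$. Cui, Wei,
and Yang~\cite{CWY26} and Zhou~\cite{Zho26} answered the question
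of~\cite{FY22} affirmatively. Finally, Li, Xu, Yang, and Zhou~\cite{LXYZ26}
obtained a bound that is almost linear in $1/\eps$ and free of $\alpha$; see
Table~\ref{tab:bounds}. Their proof, the only earlier one we know of,
coordinates pushes and linear solves across a stack of interacting recursive
calls. The purpose of this paper is to show that this coordination can be
avoided.

\begin{table}[h]
\centering
\caption{Local PPR algorithms. A star marks a bound stated up to powers of
$\log(1/(\alpha\eps))$.}
\label{tab:bounds}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{ll}
\toprule
Reference & Work\\
\midrule
\cite{ACL06,ACL07} & $O((\alpha\eps)^{-1})$\\
\cite{MWP23} & $O(\eps^{-3})$\\
\cite{WY26} & $O(\eps^{-2})^{\,*}$\\
\cite{CWY26,Zho26} & $O((\sqrt\alpha\,\eps)^{-1})^{\,*}$\\
\cite{LXYZ26}, reproved here & $O(\eps^{-1-o(1)})$\\
\midrule
Lower bound & $\Omega(\eps^{-1})$\\
\bottomrule
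\end{tabular}
\end{table}

Accuracy at a vertex $u$ is measured against its degree $d_u$.

\begin{definition}[ACL $\eps$-error guarantee]\label{def:acl}
A vector $\widehat\pi_s$ is an \emph{ACL $\eps$-approximation} of $\pi_s$ if
$|\widehat\pi_s(u)-\pi_s(u)|\le\eps d_u$ at all vertices $u$.
\end{definition}

The lower bound comes from a star centered at $s$, as noted
in~\cite{LXYZ26}. If it has $m$ leaves, each leaf has PPR value
$(1-\alpha)/((2-\alpha)m)$. For fixed $\alpha$ and a suitable
$m=\Theta(1/\eps)$ this exceeds $\eps$, so the output must list every leaf.

We prove the following theorem in the model of~\cite{LXYZ26}, which is
recalled in Section~\ref{sec:prelim}.

\begin{theorem}[Main result; first proved in~\cite{LXYZ26}]\label{thm:main}
For every simple undirected graph $G$, seed $s$, $\alpha\in(0,1)$, and
$\eps\in(0,1]$, an ACL $\eps$-approximation of $\pi_s$ can be computed with
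$O(\eps^{-1-o(1)})$ work. More precisely, for $\eps\le1/16$ the work is at most
\[
 \eps^{-1}\exp\Bigl(O\bigl(\sqrt{\log(1/\eps)\log\log(1/\eps)}\bigr)\Bigr),
\]
where the implied constant depends on neither $\alpha$ nor $G$.
\end{theorem}

The algorithm makes no random choices outside the solver.
Sections~\ref{sec:prelim}--\ref{sec:proofs} contain the whole proof.
Section~\ref{sec:refine} adds two refinements that the theorem does not need.
The output can be given support volume $O(1/\eps)$, as the ACL clustering
framework asks, and the idealized solves can be replaced by the
Spielman--Teng solver without introducing a factor $\log(1/\alpha)$.

\subsection{Overview of our method}\label{sec:overview}

Regard the residual as mass, scaled so that a vertex $v$ has capacity $d_v$,
in the manner of the divisible sandpile~\cite{LP09}. A vertex filled to
capacity is \emph{active}, and mass above capacity is \emph{excess}. To spread
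$B^k$ units of mass, we repeat two steps. First, we scale the excess down to
$B^{k-1}$ units, spread it recursively, and scale the result back up. Second,
we remove all excess from the active set with one linear solve. We stop after
the first recursive call that needs no scaling.

The key inequality (Lemma~\ref{lem:solve}) concerns the vertices that, during
a solve, either become active or double $1+x_v$, where $x$ is the current
solution. It says that the excess left by the solve is at most twice the mass
that these vertices held beforehand. The recursive call has just spread the
mass thinly, so either these vertices have large volume or the excess drops.
A vertex can play this role only logarithmically often, and it follows that
the loop ends after about $B$ rounds.

Several ingredients come from earlier work. Solving on a growing active set,
while leaving on it a residual proportional to the degrees, is the method of
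Wei and Yang~\cite{WY26}. The alternation of such solves with recursive calls
at a coarser threshold is due to Li, Xu, Yang, and Zhou~\cite{LXYZ26}. So is
the idea of comparing the new solution with $2x$ and counting the doublings
of a polynomially bounded potential. Three changes make the present proof
short.

\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \emph{A recursive call is a fresh instance on the whole graph.}
In~\cite{LXYZ26} a child is confined to its parent's active set, which
ancestors keep enlarging and feeding while the child runs. This requires
budgets, interruptions, restarts, and reference potentials. Here the child
explores for itself and shares no state with its parent, so none of these is
needed. The base case returns zero.

\item \emph{We count doublings of $1+x_v$.}
In~\cite{LXYZ26} a separate push procedure, with its own reserve and
accounting, lifts each potential to a positive value from which doublings are
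counted. Shifting by $1$ makes this procedure unnecessary. The cost of the
shift is cancelled exactly by the capacity of the newly active vertices.

\item \emph{One telescoping sum counts the rounds.}
It replaces the division into halving steps, three kinds of exceptional
steps, and episodes without a solve.
\end{itemize}

\stitle{AI declaration.} This paper, including its proofs, was written by the
AI system Claude.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ have adjacency matrix $A$, degree vector $\dd$, and degree
matrix $D$, and put $\vol(S)=\sum_{v\in S}d_v$. If $s$ is isolated, the answer
is the unit vector $\es$. Otherwise neither $\pi_s$ nor our algorithm leaves
the component of $s$. We therefore assume that $G$ is connected and that all
degrees are at least $1$. Inequalities, minima, and positive parts
$(\cdot)_+$ of vectors are taken entrywise, and $\log$ is the natural
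logarithm.

The PPR vector is defined by $\pi_s=\alpha\es+(1-\alpha)AD^{-1}\pi_s$. Set
\[
 \beta=\frac{\alpha}{1-\alpha},\qquad M=(1+\beta)D-A,
 \qquad\text{so that}\qquad \pi_s=\beta DM^{-1}\es .
\]
This is the matrix of~\cite{LXYZ26} divided by $1-\alpha$. Each principal
submatrix $M_{HH}$ is SDDM, that is, symmetric, positive definite, and
diagonally dominant with nonpositive off-diagonal entries.

\stitle{The model.} Arithmetic operations, degree queries, and neighbor
queries have unit cost. An idealized SDDM solve on a set $H$ returns
$M_{HH}^{-1}c$ exactly, for a given vector $c$, at cost $\Ot(\vol(H))$. The
notation $\Ot$ hides polylogarithmic factors, which never involve $\alpha$.

\stitle{Summing over a set.} For $w\in\mathbb R^V$ and $S\subseteq V$, the
contributions of edges inside $S$ cancel, giving
\begin{equation}\label{eq:cut}
 \sum_{v\in S}(Mw)_v
 =\beta\sum_{v\in S}d_vw_v
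  +\sum_{\substack{uv\in E\\ u\in S,\ v\notin S}}(w_u-w_v).
\end{equation}
One consequence is that $M_{HH}^{-1}$ is entrywise nonnegative. Indeed, if
$w$ vanishes outside $H$ and $Mw\ge0$ on $H$, then $S=\{v:w_v<0\}$ is empty,
since otherwise the right side of~\eqref{eq:cut} would be negative. This
yields the usual residual certificate.

\begin{lemma}[Residual certificate]\label{lem:certificate}
If $0\le\es-Mz\le\eps\dd$, then $\beta Dz$ is an ACL $\eps$-approximation.
\end{lemma}

\begin{proof}
We have $\pi_s-\beta Dz=\beta DM^{-1}(\es-Mz)$. As $M^{-1}\ge0$ and
$M\one=\beta\dd$, this vector lies between $0$ and
$\eps\beta DM^{-1}\dd=\eps\dd$.
\end{proof}

\section{The recursive algorithm}\label{sec:algorithm}

We first state two guarantees for a procedure \Spread{} and deduce
Theorem~\ref{thm:main} from them. The procedure is given in
Section~\ref{sec:complete}, and the guarantees are proved in
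Section~\ref{sec:proofs}.

\subsection{Two guarantees and the main result}\label{sec:guarantees}

For a \emph{source} $b\ge0$ and a vector $x$, define the \emph{residual}, the
\emph{active set}, and the \emph{excess} by
\begin{equation}\label{eq:state}
 r=b-Mx,\qquad H=\{v:r_v\ge d_v\},\qquad g=(r-\dd)_+ .
\end{equation}
Call $x$ \emph{valid} for $b$ if $x\ge0$ and $x$ vanishes outside $H$. A valid
vector has $r\ge0$, because $r_v=b_v+(Ax)_v$ for $v\notin H$.
Hence~\eqref{eq:cut} with $S=V$ gives
\begin{equation}\label{eq:mass}
 \vol(H)+\norm g_1\le\norm r_1=\norm b_1-\beta\,\dd^{\mathsf T}x\le\norm b_1 .
\end{equation}

Fix integers $\ell\ge1$ and $B\ge2$, and put $N=B^\ell$. All statements about
\Spread{} assume that $\vol(V)>N$. For $0\le k\le\ell$, a \emph{level-$k$
call} is a call $\Spread(b,k)$ with $b\ge0$ and $\norm b_1\le B^k$. A
level-$0$ call returns at once, and the other calls proceed in rounds.

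\begin{lemma}[Residual at return]\label{lem:return}
The vector returned by a level-$k$ call is valid for $b$, and its residual
satisfies $0\le r\le(k+1)\dd$.
\end{lemma}

\begin{lemma}[Work at one level]\label{lem:work}
For $k\ge1$, a level-$k$ call returns after $O(\ell B\log N)$ rounds. Each
round makes one level-$(k-1)$ call, whose source has at most $B^k$ nonzero
entries, and does $\Ot(B^k+|\supp b|)$ other work.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decreasing $\eps$ if necessary, assume $\eps\le1/16$. Set
\[
 \Lambda=\log(1/\eps),\qquad
 \ell=\bigl\lceil\sqrt{\Lambda/\log\Lambda}\,\bigr\rceil,\qquad
 K=(\ell+1)/\eps,\qquad B=\lceil K^{1/\ell}\rceil,
\]
so that $K\le N\le2^\ell K$. Run a breadth-first search from $s$, and stop it
as soon as the discovered vertices have volume greater than $N$. If it
exhausts the graph first, one solve on $V$ gives $\pi_s$ exactly. This stage
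costs $\Ot(N)$.

Otherwise $\vol(V)>N$, and we compute $z=K^{-1}\Spread(K\es,\ell)$. By
Lemma~\ref{lem:return},
\[
 0\le\es-Mz\le K^{-1}(\ell+1)\dd=\eps\dd ,
\]
so $\beta Dz$ is an ACL $\eps$-approximation by Lemma~\ref{lem:certificate}.

By Lemma~\ref{lem:work}, there is an absolute constant $C$ such that the
level-$k$ calls together have at most $(C\ell B\log N)^{\ell-k+1}$ rounds.
Their sources have at most $B^{k+1}$ nonzero entries, so each such round costs
$\Ot(B^{k+1})$ apart from its recursive call. Summing over $1\le k\le\ell$
bounds the total work by
\[
 \ell\,(C\ell\log N)^{\ell}\cdot\Ot(NB^2)
 =\eps^{-1}\exp\bigl(O(\ell\log\Lambda+\Lambda/\ell)\bigr)
 =\eps^{-1}\exp\bigl(O(\sqrt{\Lambda\log\Lambda})\bigr).
\]
Here we used $\log N=O(\Lambda)$ and $\log B=O(\Lambda/\ell)$.
\end{proof}

\subsection{The complete algorithm}\label{sec:complete}

In Algorithm~\ref{alg:spread}, the symbols $r$, $H$, and $g$ always denote the
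quantities~\eqref{eq:state} for the \emph{current} value of $x$. All variables
are local to the call. A \emph{round} is one pass through the loop.

\begin{algorithm}[H]
\caption{$\Spread(b,k)$}\label{alg:spread}
\KwIn{A level $k$ and a source $b\ge0$ with $\norm b_1\le B^k$.}
\KwOut{A valid vector $x$ with $0\le b-Mx\le(k+1)\dd$.}
$x\leftarrow0$\;
\lIf{$k=0$}{\Return $x$}
\While{\textnormal{true}}{
 $\lambda\leftarrow\max\{1,\ \norm g_1/B^{k-1}\}$\;
 $x\leftarrow x+\lambda\cdot\Spread(g/\lambda,\,k-1)$\tcp*{recursive step}
 \lIf{$\lambda=1$}{\Return $x$}
 $x_H\leftarrow x_H+M_{HH}^{-1}\,g_H$\tcp*{solve step}
}
\end{algorithm}

The choice of $\lambda$ gives $\norm{g/\lambda}_1\le B^{k-1}$, so the
recursive call is indeed a level-$(k-1)$ call.

\section{Proofs of the two guarantees}\label{sec:proofs}

When a step changes $x$ to $x'$, we write $r'$, $H'$, and $g'$ for the
quantities~\eqref{eq:state} at $x'$.

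\subsection{\texorpdfstring{Proof of Lemma~\ref{lem:return}}{Proof of the residual bound}}
\label{sec:return}

\begin{proof}
We use induction on $k$. For $k=0$, the vector $x=0$ is valid, and
$r=b\le\one\le\dd$. For $k\ge1$ we prove two invariants.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item The vector $x$ is always valid, and $x$ and $H$ only grow.
\item Just after each recursive step, $r\le(k+1)\lambda\dd$.
\end{enumerate}
They imply the lemma, since the call returns just after a recursive step with
$\lambda=1$.

Consider a step $x'=x+h$ from a valid $x$, and put $f=g-Mh$. Since
$r=\min\{r,\dd\}+g$,
\begin{equation}\label{eq:update}
 r'=\min\{r,\dd\}+f .
\end{equation}
Thus the step preserves (a) provided that
\begin{equation}\label{eq:admissible}
 h\ge0,\qquad f\ge0,\qquad
 \text{and every $v$ with $h_v>0$ has $v\in H$ or $f_v\ge d_v$.}
\end{equation}
Indeed, \eqref{eq:update} then shows that $H'$ contains both $H$ and
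$\supp h$.

In a solve step, $h$ is supported on $H$, and $h\ge0$ because
$M_{HH}^{-1}\ge0$. Also $f=0$ on $H$ and $f=Ah\ge0$ outside $H$.
So~\eqref{eq:admissible} holds.

In a recursive step, $h=\lambda y$ and $f=\lambda\rho$, where $y$ is the
vector returned by the child and $\rho=g/\lambda-My$ is its residual. By
induction, $y\ge0$, $0\le\rho\le k\dd$, and $\rho_v\ge d_v$ whenever $y_v>0$.
As $\lambda\ge1$, this gives~\eqref{eq:admissible}. Moreover,
\eqref{eq:update} gives $r'\le\dd+k\lambda\dd\le(k+1)\lambda\dd$, which is (b).
\end{proof}

\subsection{\texorpdfstring{Proof of Lemma~\ref{lem:work}}{Proof of the work bound}}
\label{sec:work}

We apply~\eqref{eq:cut} twice. The first application limits how often a
coordinate can double.

\begin{lemma}[Bounded potentials]\label{lem:height}
If $\norm b_1\le N<\vol(V)$ and $x$ is valid for $b$, then $x\le N^2\one$.
\end{lemma}

\begin{proof}
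Let $uv$ be an edge with $x_u>x_v$, and apply~\eqref{eq:cut} to $x$ and the
set $S$ of vertices where $x$ is at least $x_u$. All terms on the right are
nonnegative, and one of them is $x_u-x_v$. The left side is at most $N$,
because $Mx=b-r\le b$. So $x$ changes by at most $N$ along any edge.
By~\eqref{eq:mass}, $|H|\le\vol(H)\le N$, and in particular $H\ne V$. Since
$G$ is connected, every vertex is within $N$ edges of $V\setminus H$, where
$x$ vanishes.
\end{proof}

The second application is the key inequality.

\begin{lemma}[Excess after a solve]\label{lem:solve}
Suppose that a solve step changes $x$ to $x'$. Let
\[
 Y=\{v:1+x'_v>2(1+x_v)\},\qquad Z=H'\setminus H,\qquad S=Y\cup Z .
\]
Then $\norm{g'}_1\le2\sum_{v\in S}r_v$.
\end{lemma}

\begin{proof}
Put $w=x'-2x$, so that $Mw=2r-r'-b$ and $Y=\{v:w_v>1\}$. Both $x$ and $x'$
vanish outside $H$, so $w=0$ on $Z$. Apply~\eqref{eq:cut} to $w$ and $S$. The
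first sum on the right is nonnegative. An edge leaving $S$ ends at a vertex
where $w\le1$, so it contributes at least $0$ if it starts in $Y$, and at
least $-1$ if it starts in $Z$. Using $b\ge0$ and $r'\ge0$, we obtain
\[
 -\vol(Z)\le\sum_{v\in S}(Mw)_v\le2\sum_{v\in S}r_v-\sum_{v\in Z}r'_v .
\]
Since $g'_v=r'_v-d_v$ on $Z$, this rearranges to
\begin{equation}\label{eq:key}
 \sum_{v\in Z}g'_v\le2\sum_{v\in S}r_v .
\end{equation}
There is no other excess, because $r'=\dd$ on $H$ and $r'<\dd$ outside $H'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:work}]
By induction on $k$, every recursive call returns. Let $\lambda_t$ be the
value of $\lambda$ in round $t$, and suppose that
$\lambda_1,\dots,\lambda_{m+1}$ all exceed $1$. To bound the number of rounds,
it suffices to show that $m=O(\ell B\log N)$.

For $t\le m$, let $S_t$ be the set $S$ of Lemma~\ref{lem:solve} for the solve
in round $t$. Just before this solve we have $r\le(k+1)\lambda_t\dd$, by
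invariant (b). Just after it, the total excess is $\lambda_{t+1}B^{k-1}$.
Hence
\begin{equation}\label{eq:ratio}
 \frac{\lambda_{t+1}}{\lambda_t}\le\frac{2(k+1)}{B^{k-1}}\,\vol(S_t).
\end{equation}
By invariant (a) and Lemma~\ref{lem:height}, a vertex $v$ enters $H$ at most
once, and $1+x_v$ doubles at most $\log_2(1+N^2)$ times. All the sets $S_t$
lie in the active set at the end of round $m$, whose volume is at most $B^k$
by~\eqref{eq:mass}. Therefore $\sum_{t\le m}\vol(S_t)=O(B^k\log N)$. Now
sum~\eqref{eq:ratio} over $t$. Since $\lambda_1\le B$, $\lambda_{m+1}>1$, and
$1+\log a\le a$ for all $a>0$,
\[
 m-\log B
 \le\sum_{t=1}^m\Bigl(1+\log\frac{\lambda_{t+1}}{\lambda_t}\Bigr)
 \le\sum_{t=1}^m\frac{\lambda_{t+1}}{\lambda_t}
 =O(\ell B\log N).
\]
This proves the bound on the number of rounds.

For the cost of a round, store the nonzero entries of each vector in a
balanced search tree. Both $x$ and $g$ are supported on $H$, and
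$\vol(H)\le B^k$. In particular, the child's source has at most $B^k$ nonzero
entries. To recompute $r$, $H$, and $g$ after a step, we read $b$, the
adjacency lists of the vertices in $\supp x$, and the degrees of the vertices
met in this way. This costs $\Ot(B^k+|\supp b|)$. The solve and the updates
of $x$ cost $\Ot(B^k)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Two refinements}\label{sec:refine}

\subsection{Reducing the support volume}\label{sec:support}

Within the work bound of Theorem~\ref{thm:main}, we can find $z\ge0$ with
$0\le\es-Mz\le\eps\dd$ and $\vol(\supp z)=O(1/\eps)$.

In the proof of the theorem, take $K=2/\eps$ instead. Since $\ell/B\to0$ as
$\eps\to0$, we may assume that $B\ge\ell+1$. Then
$N\le K(1+\frac1{B-1})^\ell\le3K$, which settles the case $\vol(V)\le N$.
Otherwise let $x=\Spread(K\es,\ell)$, with excess $g$. The last round has
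$\lambda=1$, so by~\eqref{eq:update} the vector $g$ is at most the residual of
the last child. Thus $\norm g_1\le B^{\ell-1}$ by~\eqref{eq:mass}, and
$y=\Spread((\ell+1)g,\ell)$ is a level-$\ell$ call. By~\eqref{eq:update} and
Lemma~\ref{lem:return}, the residual of $x+y/(\ell+1)$ lies between $0$ and
$2\dd$. Its support has volume at most $2N$ by~\eqref{eq:mass}. Dividing by
$K$ gives the required $z$.

\subsection{Removing the idealized solves}\label{sec:inexact}

We now show that an ACL $\eps$-approximation can be computed within the same
bound, in expectation, using the following solver. Arithmetic operations
still have unit cost. Write $\norm y_Q=\sqrt{y^{\mathsf T}Qy}$.

\begin{lemma}[Spielman and Teng~\cite{ST14}]\label{lem:st}
There is a randomized algorithm that, given an SDDM matrix $Q$ with $m$
nonzero entries, a vector $c$, and $\eta\in(0,1/2]$, returns $y$ with
$\norm{y-Q^{-1}c}_Q\le\eta\norm{Q^{-1}c}_Q$ in expected time
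$\Ot(m)\log(1/\eta)$.
\end{lemma}

If $\vol(V)\le N$, apply the lemma to $M$ and $\es$ with $\eta=\eps$. All
eigenvalues of $M$ are at least $\beta$, so
$\beta\norm{y-M^{-1}\es}_\infty\le\eps\sqrt\beta\,\norm{M^{-1}\es}_M\le\eps$.
Hence $\beta Dy$ is an ACL $\eps$-approximation.

Now let $\vol(V)>N$, and consider a solve step with matrix $Q=M_{HH}$. Every
vertex is within $N$ edges of $V\setminus H$, and $|H|\le N$. The
Cauchy--Schwarz inequality along these paths gives
$\norm w_2^2\le N^2\sum_{uv\in E}(w_u-w_v)^2$ for $w$ supported on $H$. So the
eigenvalues of $Q$ lie in $[N^{-2}+\beta,\,(2+\beta)N]$, and its condition
number $\kappa$ is at most $2N^3$ for every $\alpha$.

Put $\delta=1/(8N^4)$, and apply Lemma~\ref{lem:st} with $c=g_H-\delta\one$
and $\eta=\delta/(4N^3)$. Since $\norm c_2\le2N$, we get
$\norm{Qy-c}_2\le\sqrt\kappa\,\eta\norm c_2\le\delta$, and so
$0\le g_H-Qy\le2\delta\one$. Use the increment $h=y_+$, extended by zero
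outside $H$, and put $f=g-Mh$ as before. If $h_v=0$, then $(Mh)_v\le0$. If
$h_v>0$, then $(Mh)_v\le(Qy)_v\le g_v$. Thus $f\ge0$,
condition~\eqref{eq:admissible} holds, and Section~\ref{sec:return} applies
as before.

The exact solution $h^*=Q^{-1}g_H$ is nonnegative, so
$\norm{h_H-h^*}_2\le\norm{y-h^*}_2$. Therefore
\[
 \norm{f_H}_1\le\sqrt N\,\norm{Q(h^*-h_H)}_2
 \le\sqrt N\,\kappa\,\norm{g_H-Qy}_2\le2\delta N\kappa\le\tfrac12 .
\]
The proof of~\eqref{eq:key} did not use exactness, and $g'=f$ on $H$. Hence
$\norm{g'}_1\le2\sum_{v\in S}r_v+\frac12$. We use this bound only when
$\norm{g'}_1>B^{k-1}\ge1$, and it then gives
$\norm{g'}_1\le4\sum_{v\in S}r_v$. So~\eqref{eq:ratio} holds with $4$ in place
of $2$. Each solve costs an extra factor $\log(1/\eta)=O(\log N)$, and the
bound of Theorem~\ref{thm:main} follows as before.

\end{document}
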